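\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\arabic{section}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nperp}{\not\perp}
\allowdisplaybreaks

\title{Identifying Direct Causes through a Complete\\ Graphical Criterion for Invariant Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant matching property (IMP) is a relation between two regressions that can hold across environments even when the target variable is intervened. Du, Xiang and Soloveychik showed that, when only the target's coefficients vary and all of them do, if the first regression contains all causal parents then so does the second. We replace this implication by a necessary and sufficient graphical criterion for the IMP at generic parameters. It covers every pair of regressions, hidden variables, any number $n\geq2$ of environments, and interventions on any set of coefficients, means and noise variances. It can be checked in polynomial time. As a consequence, the hypothesis on the unknown parents can be replaced by a condition that is read off the two regressions. Some such condition is needed: intersecting all IMPs can return nothing, and voting over all IMPs can rank a non-parent above every parent.
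\end{abstract}

\begin{IEEEkeywords}
Causal parents, linear models, invariant matching, hidden variables, trek separation.
\end{IEEEkeywords}

\section{Introduction}

\noindent Suppose that a target $Y$ and predictors $X_1,\ldots,X_d$ are recorded in several environments, and that we wish to find the set $PA(Y)$ of direct causes of $Y$. Invariant causal prediction~\cite{peters2016causal} does this by searching for a regression of $Y$ that is the same in all environments, so it needs the mechanism of $Y$ to stay fixed. The invariant matching property (IMP) of Du and Xiang~\cite{du2022learning} lets that mechanism change. A tuple $(k,R,S)$ satisfies it when the changes in the regression of $Y$ on $X_S$ are a fixed multiple of the changes in the regression of $X_k$ on $X_R$. Several sufficient conditions are given in~\cite{du2022learning}, and examples of failure when $S$ contains all predictors are noted in~\cite{du2023generalized}. Du, Xiang and Soloveychik~\cite{du2023identifying} proved a necessary condition: if all the coefficients of $Y$ vary and nothing else does, then $PA(Y)\subseteq S$ forces $PA(Y)\subseteq R$. They proposed to recover the parents by intersecting, or voting over, the sets $R$. The hypothesis of their theorem, however, involves the set being sought.

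This raises the question of \emph{exactly which tuples satisfy the IMP}. Theorem~\ref{thm:main} in Section~\ref{sec:ident} answers it for generic acyclic linear models, with hidden variables and with interventions anywhere in the graph. Theorem~\ref{thm:parents} deduces that the hypothesis $PA(Y)\subseteq S$ can be replaced by $k\in S$. Section~\ref{sec:alg} determines the sharp guarantee for unrestricted voting and gives an exact procedure with $d^2$ tests. Section~\ref{sec:examples} contains examples. All results concern population quantities.

Our graphical language is the trek separation of Sullivant, Talaska and Draisma~\cite{sullivant2010trek}. Their theorem describes vanishing minors of one covariance matrix, whereas the IMP compares different conditioning sets across different covariance matrices. Lemmas~\ref{lem:one} and~\ref{lem:two} supply the reduction. Bystrova and Devijver~\cite{bystrova2026} study graphically the related question of when a single regression coefficient is invariant, in models without hidden confounders. Without hidden variables, the parents of a known intervention target can also be found by other invariance tests~\cite{yang2018,hou2026}. The contribution here is to determine when the IMP holds and what it reveals about the parents.

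\section{Background and Problem Formulation}

\subsection{Linear Models with General Interventions}

Consider a directed acyclic graph whose nodes are $0,1,\ldots,d$, the target $Y$, and finitely many hidden nodes. The variable at node $v$ is $Z_v$, so that $Z_j=X_j$ and $Z_Y=Y$. Node $0$ has no parents and carries the constant $X_0=1$. For $v\neq0$,
\begin{equation*}
 Z_v=\sum_{u\to v}b_{uv}Z_u+\varepsilon_v ,
\end{equation*}
where the noises are centered and uncorrelated, with variances $\omega_v>0$. An edge $0\to v$ represents an intercept, and $0$ is not counted in $PA(Y)$. Every node is regarded as its own ancestor.

Let $\theta=(b,\omega)$. The parameter $b_{uv}$ has \emph{tail} $u$ and \emph{head} $v$. The parameter $\omega_v$ has head $v$ and no tail. An arbitrary nonempty set of parameters is \emph{varying}, and the others are shared. We write $\theta=(\sigma,\xi)$, with $\sigma$ shared and $\xi$ varying. Environment $e\in\{1,\ldots,n\}$, where $n\geq2$, has parameters $(\sigma,\xi^e)$ and distribution $\Pcal_e$. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in $(\sigma,\xi^1,\ldots,\xi^n)$. It then has probability one whenever these parameters have a joint density.

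Let $P$ be the set of nodes $u$ for which $b_{uY}$ is varying. It may contain $0$ or hidden nodes. We say that \emph{only $Y$ is intervened} if every varying parameter has head $Y$. The setting of~\cite{du2023identifying} is the special case in which, moreover, no node is hidden, $\omega_Y$ is shared, $Y$ has a child, and $P=PA(Y)$.

\subsection{Invariant Matching Property (IMP)~\cite{du2022learning}}

Following~\cite{du2022learning}, we handle means by treating the constant as a predictor. Thus $R,S\subseteq O:=\{0,\ldots,d\}$ always contain $0$, and $k\in O\setminus R$. Let $\E_{l,\Pcal_e}$ denote the best linear predictor under $\Pcal_e$.

\begin{definition}
The tuple $(k,R,S)$ satisfies the IMP if there are $\lambda$ and $\eta$ such that, for all $e$,
\begin{equation*}
 \E_{l,\Pcal_e}[Y|X_S]=\lambda\,\E_{l,\Pcal_e}[X_k|X_R]+\eta^\top X_O .
\end{equation*}
The IMP is \emph{nondegenerate} if $\lambda\neq0$ and the coefficients of $\E_{l,\Pcal_e}[X_k|X_R]$ are not the same for all $e$.
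\end{definition}

Nondegeneracy is the requirement of an identifiable $\lambda\neq0$ in~\cite{du2023identifying}, whose main theorem reads as follows.

\begin{proposition}[\cite{du2023identifying}]\label{prop:old}
In the setting of~\cite{du2023identifying}, a nondegenerate IMP with $PA(Y)\subseteq S$ has $PA(Y)\subseteq R$.
\end{proposition}

\subsection{Trek Separation~\cite{sullivant2010trek}}

We use the inner product $\ip{U}{W}=\E[UW]$. The variables $Z_v$ are linearly independent. Let $\Pi_A$ be the orthogonal projection onto the span of $Z_A$, and let $[W]_A$ be the coefficient vector of $\Pi_AW$, padded with zeros outside $A$.

For $v\neq0$, put $F_v=\varepsilon_v/\omega_v$. Then $t_{vx}:=\ip{Z_x}{F_v}$ is the total effect of $v$ on $x$, with $t_{vv}=1$. In the graph we represent $F_v$ by an added node with the single edge $F_v\to v$, as is customary for intervention nodes~\cite{pearl2009}. Nodes are identified with their variables.

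A \emph{trek} from $x$ to $y$ is a pair of directed paths, possibly of length zero, that start at a common node and end at $x$ and $y$, respectively. A pair $(C_1,C_2)$ \emph{t-separates} $I$ from $J$ if, for every trek from $I$ to $J$, the first path meets $C_1$ or the second meets $C_2$. By~\cite[Theorem~2.8]{sullivant2010trek}, the generic rank of the $I\times J$ submatrix of the covariance matrix is the least value of $|C_1|+|C_2|$ over such pairs. Denote this value by $\tau(I,J)$. It is a minimum vertex cut, so it is computable by maximum flow. Define
\begin{equation*}
 \rho(I,J\,|\,C)=\tau(I\cup C,J\cup C)-|C| ,
\end{equation*}
where only $I$ may contain added nodes. Taking a Schur complement shows that $\rho(I,J|C)$ is the generic, and hence the largest, rank of
\begin{equation}\label{eq:gram}
 \big(\ip{W}{Z_x-\Pi_CZ_x}\big)_{W\in I,\;x\in J}.
\end{equation}
Our conventions do not affect this conclusion. Fixing the scale of node $0$ only rescales a row and a column. Treating $F_v$ as an actual source variable only reparametrizes $\omega_v$ and rescales the row $(t_{vx})_x$.

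We write $I\perp J\,|\,C$ if $\rho(I,J|C)=0$, and we omit $C$ when it is empty. For disjoint sets this is d-separation. It fails if $I$ and $J$ share a node outside $C$. Note that $F_v\nperp A$ if and only if $v$ is an ancestor of some node of $A$. Also, for $C\subseteq A$ and generic $\theta$,
\begin{equation}\label{eq:support}
\begin{split}
 W\perp A\setminus C\,|\,C&\iff [W]_A\text{ is supported on }C\\
 &\iff \Pi_AW=\Pi_CW .
\end{split}
\end{equation}

\section{Identifiability}\label{sec:ident}

\subsection{A Complete Criterion for the IMP}

The idea is that every varying parameter must move the two regressions in the same way, with a ratio that is common to all the parameters. For a parameter $i$ and a set $A$, let
\begin{equation*}
 N_A(i)=\begin{cases}
 \{u\}, & i=b_{uv},\ u\in A,\\
 \{u,F_v\}, & i=b_{uv},\ u\notin A,\\
 \{F_v\}, & i=\omega_v .
 \end{cases}
\end{equation*}
Write $(a|A)$ for the regression of $Z_a$ on $Z_A$, where $a\notin A$. A parameter $i$ with head $v$ is \emph{active} for $(a|A)$ if
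\begin{equation*}
 F_v\nperp a\,|\,A\quad\text{and}\quad N_A(i)\nperp A .
\end{equation*}
Given $(k,R,S)$, let $\Acal_S$ and $\Acal_R$ be the sets of varying parameters that are active for $(Y|S)$ and $(k|R)$, respectively. Put
\begin{equation*}
 C=R\cap S,\quad D=(R\cup S)\setminus C,\quad M=D\cup\{Y,k\}.
\end{equation*}
Our criterion consists of three conditions.

\smallskip
\noindent\textbf{(C1)} $\Acal_S=\Acal_R=:\Acal$, and this set is nonempty.

\smallskip
\noindent\textbf{(C2)} $N_C(i)\perp D\,|\,C$ for every $i\in\Acal$.

\smallskip
\noindent\textbf{(C3)} $\rho(T,M|C)=1$. Here $T$ consists of the nodes $F_v$ for all heads $v$ of parameters in $\Acal$, and of the tails $u\notin C$ of those $b_{uv}\in\Acal$ for which $v$ is an ancestor of $C$.

\smallskip
\noindent With two environments there is one more family of IMPs. For $A\in\{R,S\}$, let $Q_A=\bigcup_{i\in\Acal_A}N_A(i)$.

\smallskip
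\noindent\textbf{(L)} For both $A=R$ and $A=S$, the set $\Acal_A$ is nonempty and $Q_A\perp A\setminus C\,|\,C$. Moreover, $\tau(Q_R\cup Q_S,C)=1$.

\begin{theorem}\label{thm:main}
Fix any graph, any set of varying parameters, and any $n\geq2$. Generically, $(k,R,S)$ is a nondegenerate IMP if and only if either (C1)--(C3) hold, or $n=2$ and (L) holds.
\end{theorem}

The conditions can be checked by polynomially many maximum-flow computations. The proof uses two lemmas. The first is a low-rank update, in the manner of the Sherman--Morrison--Woodbury formula, for a change in one parameter.

Fix $(a|A)$, and write $\Pi=\Pi_A$, $f=[Z_a]_A$ and $r=Z_a-\Pi Z_a$. Perturb a parameter $i$ with head $v$ as follows. If $i=b_{uv}$, add $s$ to it and let $U=Z_u$. If $i=\omega_v$, add $s^2$ to it by adding $sU$ to $\varepsilon_v$, where $U$ has norm one and is orthogonal to all the $Z_x$. Let $f(s)$ and $r(s)$ be the new coefficient vector and residual. At the unperturbed parameter, define
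\begin{gather*}
 p=[U]_A,\quad w=[F_v]_A,\quad \ell=\ip{r}{F_v},\quad c=\ip{r}{U},\\
 q=\|U-\Pi U\|^2,\quad \kappa=\|\Pi F_v\|^2,\quad \pi=\ip{\Pi U}{F_v}.
\end{gather*}

\begin{lemma}\label{lem:one}
We have
\begin{align}
 f(s)-f&=\alpha p+\beta w,\label{eq:df}\\
 r(s)-r&=\alpha(U-\Pi U)-\beta\,\Pi F_v,\label{eq:dr}
\end{align}
where, with $\delta=(1+s\pi)^2+s^2\kappa q>0$,
\begin{equation}\label{eq:ab}
 \begin{pmatrix}\alpha\\ \beta\end{pmatrix}
 =\frac1\delta
 \begin{pmatrix}\ell&-\kappa c\\ c&\ell q\end{pmatrix}
 \begin{pmatrix}s(1+s\pi)\\ s^2\end{pmatrix}.
\end{equation}
Furthermore, the following hold.

(a) If $i=b_{uv}$ with $u\in A$, then $r(s)=r$ and $f(s)-f=s\ell\,[Z_u]_A$.

(b) In all other cases $q>0$. If $\ell=\kappa c=0$, then $\alpha p+\beta w=0$ for all $s$. Otherwise, $\alpha$ and $\beta$ are linearly independent functions of $s$ on every open interval.

(c) The rational function $f$ depends on $i$ if and only if $i$ is active. In that case, for generic $\theta$, the increments $f(s)-f$ span the same space as the vectors $[W]_A$, $W\in N_A(i)$.
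\end{lemma}

\begin{IEEEproof}
By acyclicity, the perturbation replaces $Z_x$ by $Z_x+st_{vx}U$ and leaves each $t_{vx}$ unchanged. Put $G=\sum_x(f_x(s)-f_x)Z_x$ and $z=\ell-\ip{G}{F_v}$. Then
\begin{equation*}
 r(s)=r-G+\alpha U,\qquad\text{where }\alpha:=sz .
\end{equation*}
With $\beta:=s\ip{r(s)}{U}$, the new normal equations are $\ip{r(s)}{Z_x}=-\beta\ip{F_v}{Z_x}$ for $x\in A$. Hence $\Pi r(s)=-\beta\,\Pi F_v$, that is, $G=\alpha\Pi U+\beta\,\Pi F_v$. This gives~\eqref{eq:df} and~\eqref{eq:dr}. Substituting into the definitions of $\alpha$ and $\beta$ yields
\begin{equation*}
 (1+s\pi)\alpha+s\kappa\beta=s\ell,\quad -sq\alpha+(1+s\pi)\beta=sc .
\end{equation*}
This system has determinant $\delta$. In case (a), we have $q=c=0$ and $\pi=t_{vu}=0$, so $\delta=1$. In the other cases, $q>0$ by linear independence, and $\kappa=0$ implies $\pi=0$, so again $\delta>0$. Solving the system proves~\eqref{eq:ab} and (a).

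The matrix in~\eqref{eq:ab} has determinant $\ell^2q+\kappa c^2$. For $q>0$, this vanishes only if $\ell=\kappa c=0$. In that event $\alpha=0$, and either $w=0$ or $\beta=0$. Since $s(1+s\pi)$ and $s^2$ are linearly independent, (b) follows.

For (c), note that $F_v\perp a\,|\,A$ means that $\ell$ vanishes identically in $\theta$. The number $z=t_{va}-\sum_xf_x(s)t_{vx}$ is the value of $\ell$ at the perturbed parameter. So $\ell\equiv0$ gives $\alpha\equiv0$, hence $\kappa c=0$, and $f$ does not depend on $i$. If $\ell\not\equiv0$, then (a) and (b) give the stated span, because $p=0$ for a variance. This span is generically nonzero exactly when $N_A(i)\nperp A$.
\end{IEEEproof}
\smallskip

From now on, $f$ and $r$ refer to $(Y|S)$, while $g$ and $r'$ are the coefficient vector and residual of $(k|R)$. Write $\ell_v=\ip{r}{F_v}$ and $\ell'_v=\ip{r'}{F_v}$. The second lemma turns an identity between the two regressions into a statement about the single conditioning set $C$.

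\begin{lemma}\label{lem:two}
Suppose that $\ell_{v_1},\ell_{v_2},\ell'_{v_1},\ell'_{v_2}$ are nonzero rational functions of $\theta$, and that
\begin{equation*}
 \mu:=\ell_{v_2}/\ell_{v_1}\equiv\ell'_{v_2}/\ell'_{v_1}.
\end{equation*}
Then, for generic $\theta$, the variable $\phi=F_{v_2}-\mu F_{v_1}$ is orthogonal to $Z_x-\Pi_CZ_x$ for all $x\in M$.
\end{lemma}

\begin{IEEEproof}
By construction, $\ip{r}{\phi}=\ip{r'}{\phi}=0$. For $y\neq0$, put $h_y=\ip{\Pi_S\phi}{F_y}$ and $h'_y=\ip{\Pi_R\phi}{F_y}$. Lemma~\ref{lem:one} gives $\partial f/\partial\omega_y=\ell_y[F_y]_S$. Since $\ell_v=t_{vY}-\sum_xf_xt_{vx}$, we obtain
\begin{equation*}
 \frac{\partial\ell_v}{\partial\omega_y}=-\ell_y\ip{\Pi_SF_y}{F_v},\qquad
 \ell_{v_1}\frac{\partial\mu}{\partial\omega_y}=-\ell_yh_y .
\end{equation*}
If $\ell_y\equiv0$, differentiating it in $\omega_{v_1}$ and $\omega_{v_2}$ shows that $\Pi_SF_{v_1}$ and $\Pi_SF_{v_2}$ are orthogonal to $F_y$, so $h_y\equiv0$. Thus $\ell_yh_y\equiv0$ is equivalent to $h_y\equiv0$. The same reasoning applies to $(k|R)$, and therefore
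\begin{equation}\label{eq:transfer}
 h_y\equiv0\ \Leftrightarrow\ \frac{\partial\mu}{\partial\omega_y}\equiv0\ \Leftrightarrow\ \ell'_yh'_y\equiv0\ \Leftrightarrow\ h'_y\equiv0 .
\end{equation}

Let $x\in S\setminus R$, and let $y$ be a child of $x$. Add $s$ to $b_{xy}$ at a generic $\theta$. By Lemma~\ref{lem:one}(a), this changes neither $r$ nor $\mu$. Hence $\ip{r'(s)}{\phi}=0$ for small $s$. By~\eqref{eq:dr} applied to $(k|R)$,
\begin{equation*}
 \alpha(s)\ip{Z_x-\Pi_RZ_x}{\phi}-\beta(s)h'_y=0 .
\end{equation*}
Since $x\notin R$, Lemma~\ref{lem:one}(b) shows that $h'_y=0$ whenever $\ell'_y\neq0$. So~\eqref{eq:transfer} gives $h_y\equiv h'_y\equiv0$ for every child $y$ of $x$.

Total effects satisfy $t_{xz}=1_{\{x=z\}}+\sum_{x\to y}b_{xy}t_{yz}$. Consequently, the coefficients of $Z_x$ in $\Pi_S\phi$ and in $\Pi_R\phi$ are
\begin{equation*}
 h_x-\sum_{x\to y}b_{xy}h_y=h_x,\qquad h'_x-\sum_{x\to y}b_{xy}h'_y=h'_x .
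\end{equation*}
The second is zero because $x\notin R$. By~\eqref{eq:transfer}, so is the first. This proves $\Pi_S\phi=\Pi_C\phi$. Exchanging the two regressions gives $\Pi_R\phi=\Pi_C\phi$.

It follows that $\phi-\Pi_C\phi$ is orthogonal to $Z_D$. Its inner products with $Y$ and $X_k$ are $\ip{\phi}{r}=0$ and $\ip{\phi}{r'}=0$. Since $\Pi_C$ is self-adjoint, the lemma follows.
\end{IEEEproof}
\smallskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Consider the following two properties of the rational functions $f(\sigma,\xi)$ and $g(\sigma,\xi)$.

\smallskip
\noindent(H) The function $g$ depends on $\xi$, and $f-\lambda g$ is independent of $\xi$ for some nonzero rational function $\lambda(\sigma)$.

\smallskip
\noindent(H$'$) Both $f$ and $g$ depend on $\xi$, and for generic $\sigma$ their images lie in parallel lines.

\smallskip
\emph{Step 1: Reduction to (H) and (H$'$).}
Write $f^e=f(\sigma,\xi^e)$ and $g^e=g(\sigma,\xi^e)$. The tuple is a nondegenerate IMP exactly when the stacked vectors $(f^e-f^1)_e$ and $(g^e-g^1)_e$ are nonzero and parallel. This holds generically under (H), and also under (H$'$) if $n=2$.

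Conversely, it fails generically unless both functions depend on $\xi$ and all $2\times2$ minors of the two stacked vectors vanish identically. Assume that this is the case. Fix $\xi^1,\xi^2$ with $g^2\neq g^1$ for generic $\sigma$. Then $f^2-f^1=\lambda(g^2-g^1)$ for a rational function $\lambda(\sigma)$. If $n\geq3$, the minors give $f^3-f^1=\lambda(g^3-g^1)$ for every $\xi^3$. As $f$ depends on $\xi$, we have $\lambda\not\equiv0$, and (H) holds.

Now let $n=2$. If the image of $g(\sigma,\cdot)$ lies in a line for every $\sigma$, then the vanishing minors give (H$'$). Otherwise, for generic $(\sigma,\xi)$, the vectors $g-g^1$ and $g-g^2$ are linearly independent. We use the classical argument by similar triangles. The minors give $f-f^e=\lambda_e(g-g^e)$ for $e=1,2$. Subtracting these equations yields
\begin{equation*}
 (\lambda_1-\lambda)(g-g^1)=(\lambda_2-\lambda)(g-g^2).
\end{equation*}
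Thus $\lambda_1=\lambda$, and (H) holds again.

There are finitely many tuples, so it remains to show that (H) is equivalent to (C1)--(C3), and that (H$'$) is equivalent to (L).

\smallskip
\emph{Step 2: (H) implies (C1) and (C2).}
Under (H), the functions $f$ and $g$ depend on the same varying parameters. Lemma~\ref{lem:one}(c) gives (C1). Their increments are proportional with a nonzero factor, so they are supported on $C$. By Lemma~\ref{lem:one}(c) and~\eqref{eq:support}, $N_A(i)\perp A\setminus C\,|\,C$ for $i\in\Acal$ and $A\in\{R,S\}$. This excludes a tail in $D$. Hence $N_R(i)=N_S(i)=N_C(i)$, and (C2) follows.

\smallskip
\emph{Step 3: Matching along coordinate lines.}
Assume (C1) and (C2), and fix a generic $\theta$ and a number $\lambda$. We claim that $f-\lambda g$ is constant along each varying coordinate through $\theta$ if and only if
\begin{equation}\label{eq:star}
 \ip{r-\lambda r'}{W}=0\quad\text{for all }W\in T .
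\end{equation}
Only parameters in $\Acal$ matter. For $b_{uv}\in\Acal$ with $u\in C$, Lemma~\ref{lem:one}(a) shows that constancy means $\ell_v=\lambda\ell'_v$.

For any other $i\in\Acal$, with head $v$, condition (C2) and~\eqref{eq:support} imply that the two regressions have the same $p,w,q,\kappa,\pi$. Here $q>0$ and $(p,w)\neq0$. Formula~\eqref{eq:ab} is linear in $(\ell,c)$. So the increment of $f-\lambda g$ is given by~\eqref{eq:df} and~\eqref{eq:ab}, with $(\ell,c)$ replaced by
\begin{equation*}
 \tilde\ell=\ip{r-\lambda r'}{F_v},\qquad \tilde c=\ip{r-\lambda r'}{U}.
\end{equation*}
As in Lemma~\ref{lem:one}(b), it vanishes for all $s$ exactly when $\tilde\ell=\kappa\tilde c=0$. For a variance, $\tilde c=0$. For an edge, $\kappa=\|\Pi_CF_v\|^2$ is positive exactly when $v$ is an ancestor of $C$. Together, these requirements are~\eqref{eq:star}.

\smallskip
\emph{Step 4: (H) implies (C3).}
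Let $K$ be the span of the residuals $Z_x-\Pi_CZ_x$, $x\in M$. It is also spanned by $r$, $r'$ and the residuals with $x\in D$. Each $W\in T$ defines a functional $\ip{\cdot}{W}$ on $K$. By~\eqref{eq:gram}, $\rho(T,M|C)$ is the generic dimension of the span of these functionals.

By Steps 2 and 3, \eqref{eq:star} holds for generic $\theta$. Thus $\ell_v=\lambda\ell'_v\not\equiv0$ for every $F_v\in T$. The functionals of these $F_v$ are nonzero, and Lemma~\ref{lem:two} shows that they are pairwise proportional.

Next, let $u\in T$ be the tail of $b_{uv}\in\Acal$. By (C2) and~\eqref{eq:star}, both $Z_u$ and $F_v$ annihilate $r-\lambda r'$ and the residuals with $x\in D$. These vectors span a subspace of codimension at most one in $K$. So the functional of $Z_u$ is a multiple of that of $F_v$, and (C3) holds.

\smallskip
\emph{Step 5: (C1)--(C3) imply (H).}
Choose $F_v\in T$, and put $\lambda(\theta)=\ell_v/\ell'_v\not\equiv0$. By (C3), every functional in Step 4 is a multiple of that of $F_v$. So~\eqref{eq:star} holds with $\lambda=\lambda(\theta)$. Step 3 gives the identities
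\begin{equation*}
 \partial_if=\lambda\,\partial_ig,\qquad \partial_i^2f=\lambda\,\partial_i^2g
\end{equation*}
for every varying $i$. Let $i\in\Acal$, so that $\partial_ig\not\equiv0$. Differentiating the first identity in $i$ and comparing with the second gives $\partial_i\lambda=0$. Differentiating it in a varying parameter $i'\notin\Acal$, on which neither $f$ nor $g$ depends, gives $\partial_{i'}\lambda=0$. Hence $\lambda$ depends only on $\sigma$, and the first identity gives (H).

\smallskip
\emph{Step 6: (H$'$) is equivalent to (L).}
For $A\in\{R,S\}$, let $L_A(\theta)$ be the span of the vectors $[W]_A$, $W\in Q_A$. By Lemma~\ref{lem:one}(c), it is generically the span of the increments of the corresponding regression along the varying coordinates through $\theta$. If $L_R=L_S$, both are supported on $C$. So, by~\eqref{eq:gram} and~\eqref{eq:support}, condition (L) says exactly that $L_R(\theta)=L_S(\theta)$ is one-dimensional for generic $\theta$. This follows from (H$'$).

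Conversely, assume (L), and call the common line $L(\theta)$. For $i\in\Acal_S$, it is spanned by $\partial_if$ and contains $\partial_i^2f$. Its direction therefore has zero derivative in $i$. Nor does it depend on a varying parameter outside $\Acal_S$, since $\partial_if$ does not. Thus $L$ depends only on $\sigma$. It contains all derivatives of $f$ and $g$ in $\xi$, which proves (H$'$).
\end{IEEEproof}

\subsection{Consequences for the Parents}

When only $Y$ is intervened, the criterion takes a simpler form. Write $P^+=P\cup\{F_Y\}$.

\begin{corollary}\label{cor:target}
Suppose that only $Y$ is intervened and $n\geq3$. Generically, $(k,R,S)$ is a nondegenerate IMP if and only if $F_Y\nperp k\,|\,R$ and one of the following holds:

(i) $\omega_Y$ is shared and $P\subseteq C$;

(ii) $P^+\perp D\,|\,C$ and $P^+\nperp C$, and, if $Y$ is an ancestor of $C$, also $\rho(P^+,\{Y,k\}|C)=1$.
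\end{corollary}

\begin{IEEEproof}
Condition (C1) requires $F_Y\nperp k\,|\,R$, so assume this. We always have $F_Y\nperp Y\,|\,S$. Under (i), all varying parameters are active, (C2) is trivial and $T=\{F_Y\}$. So (C1)--(C3) hold.

Suppose that (i) fails. Then $P^+$ is the union of the sets $N_C(i)$ over all varying $i$. If $i$ is inactive for both regressions, then $N_C(i)\perp R\cup S$. Hence (C1) and (C2) imply $P^+\perp D\,|\,C$. Conversely, this separation gives (C2) and, by~\eqref{eq:support}, $\Acal_R=\Acal_S$. The common set is then nonempty exactly when $P^+\nperp C$.

If $Y$ is not an ancestor of $C$, then $T=\{F_Y\}$ and (C3) holds. Otherwise, all varying parameters are active and $T=P^+\setminus C$. The columns of~\eqref{eq:gram} indexed by $D$ vanish, so (C3) is the rank condition in (ii).
\end{IEEEproof}
\smallskip

Family (i) is the one constructed in~\cite[Theorem~1]{du2022learning}. In both families $P\cap R=P\cap S$, which extends the conclusion of Proposition~\ref{prop:old} to every $S$. Family (ii) contains IMPs that omit parents. The next theorem shows that these are removed by requiring $k\in S$, which needs no knowledge of the graph.

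\begin{theorem}\label{thm:parents}
Let $\mathcal J$ be the set of nondegenerate IMPs with $k\in S$. Generically, the following hold.

(a) Let $n\geq3$, with arbitrary interventions. If $(k,R,S)\in\mathcal J$, then $R\cap S$ contains every $j\in P$ with $j\nperp S$. In particular, $P\subseteq R\cap S$ whenever $S$ contains a descendant of $Y$.

(b) Let $n\geq2$, with only $Y$ intervened. A tuple with $k\in S$ belongs to $\mathcal J$ if and only if $\omega_Y$ is shared, $P\subseteq R\cap S$, and $F_Y\nperp k\,|\,R$.

(c) In the setting of (b), $\mathcal J$ is nonempty if and only if $\omega_Y$ is shared, $P\subseteq O$, and $Y$ has a descendant in $O$. In that case,
\begin{equation*}
 \bigcap_{(k,R,S)\in\mathcal J}R=P\cup\{0\}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
If $k\in S$, then $k\in D$. In this case
\begin{equation}\label{eq:block}
 F_Y\perp D\,|\,C\quad\Longrightarrow\quad F_Y\perp k\,|\,R ,
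\end{equation}
because the left side makes $F_Y-\Pi_CF_Y$ orthogonal to both $Z_R$ and $X_k$.

(a) The parameter $b_{jY}$ lies in $\Acal_S$, so (C1) gives $F_Y\nperp k\,|\,R$. If $j\notin C$, then (C2) gives $F_Y\perp D\,|\,C$, contradicting~\eqref{eq:block}.

(b) The stated conditions imply (C1)--(C3), as in Corollary~\ref{cor:target}. Conversely, take a tuple in $\mathcal J$. Since $\Acal_R\neq\emptyset$, we have $F_Y\nperp k\,|\,R$. Suppose that $\omega_Y$ varies or $P\not\subseteq C$. Then $F_Y\in N_C(i)$ for some varying $i$.

We show that $F_Y\perp A\setminus C\,|\,C$ for both $A=R$ and $A=S$, which contradicts~\eqref{eq:block}. This is clear if $F_Y\perp A$. Otherwise, $i\in\Acal_A$. Either alternative in Theorem~\ref{thm:main} then gives $N_A(i)\perp A\setminus C\,|\,C$. This excludes a tail in $A\setminus C$, so $N_A(i)=N_C(i)$ contains $F_Y$, as required.

(c) Necessity follows from (b), since $F_Y\nperp k\,|\,R$ implies that $Y$ is an ancestor of $R\cup\{k\}$. For sufficiency, let $k\in O$ be a descendant of $Y$, and take $R=P\cup\{0\}$ and $S=R\cup\{k\}$. A directed path from $Y$ to $k$ avoids $R$, so this tuple lies in $\mathcal J$ by (b). Together with (b), this also proves the formula.
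\end{IEEEproof}

\begin{remark}
In the setting of~\cite{du2023identifying}, part (c) identifies $PA(Y)$. It does so equally in the presence of hidden confounders. When only $Y$ is intervened, a single member of $\mathcal J$ also certifies that no varying parent is hidden and that $\omega_Y$ is shared.
\end{remark}

\begin{remark}
Proposition~\ref{prop:old} needs no genericity beyond each coefficient taking two distinct values. Once its hypothesis $PA(Y)\subseteq S$ is removed, some parameters must be excluded; see Example~A in Section~\ref{sec:examples}.
\end{remark}

\section{Algorithm}\label{sec:alg}

In the procedure of~\cite{du2023identifying}, each accepted IMP casts a vote for every predictor in its set $R$. The predictors whose share of the votes reaches a cutoff $\gamma$ are returned. The accepted IMPs are first screened by a prediction score. Corollary~\ref{cor:target} shows what voting achieves with error-free tests and no screening.

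\begin{proposition}\label{prop:vote}
Suppose that only $Y$ is intervened and $n\geq3$. Let $\mathcal I$ be the set of all nondegenerate IMPs, or of those with $R\subseteq S$. Generically, the following hold.

(a) If $P$ contains at least two of $1,\ldots,d$ and $Y$ has a descendant in $O$, then $\bigcap_{\mathcal I}R=\{0\}$.

(b) Every $j\in P\cap O$ belongs to $R$ for at least half of the tuples in $\mathcal I$.

(c) For every $\epsilon>0$, there is a graph in the setting of~\cite{du2023identifying} for which each parent has a share below $1/2+\epsilon$, while a non-parent has a share above $1-\epsilon$.
\end{proposition}

\begin{IEEEproof}
(a) For $j\in P\cap O$ and a descendant $k\in O$ of $Y$, the tuple $(k,\{0,j\},\{0,j\})$ is in family (ii) of Corollary~\ref{cor:target}.

(b) Take a tuple in $\mathcal I$ with $j\notin R$. It is in family (ii), so $j\notin S$. We also have $k\neq j$. Otherwise, $F_Y\nperp j\,|\,R$ and $F_Y\perp j$ would give $\Pi_CF_Y=\Pi_RF_Y\neq0$, so the rank condition would apply. But the rows $F_Y,j$ and columns $Y,j$ of~\eqref{eq:gram} have rank two at $b=0$.

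It suffices to show that $(k,R\cup\{j\},S\cup\{j\})\in\mathcal I$, since this map is injective. Consider~\eqref{eq:gram} with rows $P^+$ and columns $M$. Adding $j$ to $C$ subtracts a multiple of row $j$ from each row. Hence the columns in $D$ stay zero, and the rank does not increase. Whether $Y$ is an ancestor of $C$ is unaffected. So (ii) is preserved.

It remains to check that the entry $(F_Y,k)$ stays nonzero. By~\eqref{eq:support}, this is the condition $F_Y\nperp k\,|\,R\cup\{j\}$. If $Y$ is not an ancestor of $C$, row $F_Y$ is unchanged. Otherwise the rank is one, so the new row is a multiple of the old one. The multiple is nonzero because $F_Y\nperp Y\,|\,C\cup\{j\}$.

(c) Take predictors $W$, $U_1,\ldots,U_m$ and $K_1,\ldots,K_h$, with no intercepts and with the edges
\begin{equation*}
 W\to U_i\to Y\to K_l,\qquad W\to K_l
\end{equation*}
for all $i$ and $l$. Only the coefficients of the edges $U_i\to Y$ vary. At most $(h+1)4^{h+1}$ tuples have $P\subseteq C$.

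Every other tuple in $\mathcal I$ is in family (ii) and has some $U_i\notin C$. The edge $W\to U_i$ and the paths $F_Y\to Y\to K_l$ force $D=\emptyset$. The proof of (b) gives $k\notin P$. There are two cases.

If $W\in C$, then $k=K_l$ for some $K_l\notin C$. The noise of $K_l$ is orthogonal to $P^+$ and $Z_C$, so column $k$ of~\eqref{eq:gram} is a nonzero multiple of column $Y$. Thus all $h2^{h-1}(2^m-1)$ such tuples qualify.

If $W\notin C$, set all edge coefficients to zero except those of $W\to U_i$ and, when $k\neq W$, of $W\to k$. The rows $F_Y,U_i$ and columns $Y,k$ then have rank two. So $C$ can contain no $K_l$, and $k$ must be one of the $K_l$. All such tuples with $C\neq\{0\}$ qualify, and there are $h(2^m-2)$ of them.

As $m\to\infty$, the share of each $U_i$ tends to $1/2$, and that of $W$ tends to $2^{h-1}/(2^{h-1}+1)$. Choose $h$ large, and then $m$ large.
\end{IEEEproof}
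\smallskip

Part (a) shows that the identity $PA(Y)=\bigcap_iR_i$ over all IMPs, which motivates the procedure of~\cite{du2023identifying}, fails generically in their setting as soon as $Y$ has two parents. By (b) and (c), $\gamma=1/2$ is the largest cutoff that always retains the parents, and no cutoff always isolates them.

Restricting the vote to $k\in S$ removes this difficulty, and an exhaustive search is then unnecessary.
\begin{enumerate}
 \item \textbf{Testing}: for all $j,k\in\{1,\ldots,d\}$, including $j=k$, test whether $(k,O\setminus\{j,k\},O)$ is a nondegenerate IMP.
 \item \textbf{Selection}: if no tuple passes, report that $\mathcal J$ is empty. Otherwise, return those $j$ for which no $k$ passes.
\end{enumerate}

\begin{proposition}
Suppose that only $Y$ is intervened, $n\geq2$, and the $d^2$ tests are error-free. Generically, the procedure decides correctly whether $\mathcal J$ is empty, and it returns $P\setminus\{0\}$ when $\mathcal J$ is nonempty.
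\end{proposition}

\begin{IEEEproof}
If $\mathcal J$ is empty, no tuple passes. Suppose that it is nonempty, so that the conditions in Theorem~\ref{thm:parents}(c) hold. By part (b) of that theorem, no $k$ passes when $j\in P$. Note that some $j\in\{1,\ldots,d\}$ lies outside $P$, namely a descendant of $Y$.

Let $j\notin P$. If $j$ is the only descendant of $Y$ in $O$, then $k=j$ passes. Otherwise, $[F_Y]_{O\setminus\{j\}}\neq0$. This vector is not supported on $P\cup\{0\}$, since $F_Y$ is orthogonal to those variables. So it has a nonzero coordinate $k\notin P\cup\{0\}$. By~\eqref{eq:support}, $F_Y\nperp k\,|\,O\setminus\{j,k\}$, and this $k$ passes.
\end{IEEEproof}

\section{Synthetic Examples}\label{sec:examples}

The following examples are exact. We omit node $0$ when listing $R$ and $S$, and there are no intercepts unless stated.

\smallskip
\noindent\underline{\textbf{A. Genericity is needed:}} Take $X_1\to Y\leftarrow X_2$ and $Y\to X_3$. Let $b_{1Y}$ vary, and let $b_{2Y}$ alternate between $1$ and $-1$. The second moments of $(X_1,Y,X_3)$ are those of a model in which $X_2$ is absorbed into a noise of fixed variance. Hence $(3,\{1\},\{1,3\})$ is a nondegenerate IMP with $k\in S$ that omits a varying parent.

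\smallskip
\noindent\underline{\textbf{B. Two environments differ from three:}} Take $X_1\to Y\to X_2$, with only $b_{1Y}$ varying. The tuple $(1,\{2\},\{2\})$ satisfies (L) but not (C3). Generically, it is a nondegenerate IMP for $n=2$ and is not one for any $n\geq3$.

\smallskip
\noindent\underline{\textbf{C. Interventions on $X$ and $Y$:}} Take $X_1\to Y$, $Y\to X_2$ and $Y\to X_3$. Let $b_{1Y}$ and the intercepts of $Y$ and $X_2$ vary, and let $S=\{1,2,3\}$. Both $(3,\{1,2\},S)$ and $(2,\{1,3\},S)$ satisfy (C1) and (C2), with $T=\{F_Y,F_2\}$, and neither satisfies (L). The rank in (C3) is one for the first tuple and two for the second. Generically, only the first is a nondegenerate IMP.

\smallskip
\noindent\underline{\textbf{D. Hidden parents:}} Take $Y\to X_1$ and $Y\to X_2$, a hidden confounder of $Y$ and $X_2$, and a further hidden source $H\to Y$. Let $b_{HY}$ and $\omega_Y$ vary. Every trek from $\{H,F_Y\}$ to $\{Y,X_1,X_2\}$ meets $Y$ on its second path. So $(2,\{1\},\{1\})$ is in family (ii), and it is generically a nondegenerate IMP although no parent of $Y$ is observed.

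\end{document}
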